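\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Wc}{\mathcal{W}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ch}{\mathrm{ch}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{Learning Mixtures of Experts in Polynomial Time\\ from Score Function Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

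\begin{document}
\maketitle

\begin{abstract}
A mixture of experts is a mixture of generalized linear models (GLMs) in which a gate selects the component according to the input. Existing tensor methods need the gate to ignore the input, or to be orthogonal to all the experts. We give polynomial-time algorithms that replace these conditions by linear independence of the weight vectors. For linear experts and Gaussian input, an explicit formula in moments of order at most four yields the subspace used by the gate. This leads to a fully polynomial algorithm at any noise level and any gate temperature, including hard top-1 routing. The same algorithm recovers all experts of a hierarchical mixture of any depth. For logistic or linear experts under any sub-Gaussian input with known score functions, we recover the experts and the softmax gate in polynomial time, with an exponent depending only on bounds for the norms of the weights and the scales of the input and the noise.
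\end{abstract}

\section{Introduction}

A mixture of experts divides a prediction problem among several simple models. A gate looks at the input and picks an expert, and the expert, usually a GLM, generates the response. The model was introduced by Jacobs, Jordan, Nowlan and Hinton~\cite{JJNH}, and its hierarchical version by Jordan and Jacobs~\cite{JJ}. Linear gates with soft or hard routing are now also a standard part of large neural networks~\cite{Shazeer}.

The parameters are normally fitted by expectation maximization (EM) or gradient descent. The difficulty is circular. Fitting the gate requires knowing the experts, and fitting an expert requires knowing which samples the gate sends to it.

Sedghi, Janzamin and Anandkumar~\cite{SJA} avoided local search in the case where the choice of component is independent of the input. They showed that the correlation of the response with the third order score function of the input is a sum of rank-one tensors, one per component. Tensor decomposition then recovers the weight vectors, provided that they are linearly independent. They left input-dependent gates as an open problem. Makkuva, Oh, Kannan and Viswanath~\cite{MOKV} extended the approach to Gaussian input when every gate vector is orthogonal to every expert vector.

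Without orthogonality the low rank structure is lost. The normalization of the softmax couples all the experts, and the resulting terms in the moment tensors can be as large as the rank-one terms. We therefore use a different feature of these tensors: in suitable unknown coordinates, a block of their entries is zero. Locating this block gives, for each expert, a direction in which that expert changes while the gate and all the other experts stay fixed.

\subsection{Summary of Result}

Let $x\in\R^d$. Expert $i\in[r]$ is selected with probability proportional to $\exp(\inner{a_i,x}+c_i)$, and its response depends on $\inner{u_i,x}+b_i$. Let $B$ bound the norms of the weight vectors, the expert biases and the scales of the input and the noise. Suppose that each expert is selected with overall probability at least $w$. Let $s$ be the least singular value of the system formed by the expert vectors and the differences of the gate vectors.

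\begin{theorem}[Informal Result]
All expert and gate parameters can be recovered to error $\epsilon$, up to relabeling and a common shift of the gate parameters, with the following number of samples and operations.
\begin{enumerate}
\item For linear experts and Gaussian input: $(dB/(sw\epsilon))^{O(1)}$.
\item For logistic or linear experts and any sub-Gaussian input whose score functions are known and have size $\Lambda$: $d^{C(B)}(\Lambda/(sw\epsilon))^{O(1)}$.
\end{enumerate}
The first bound also holds for recovering the experts under hard routing, and under a hierarchical gate of unknown shape and arbitrary depth.
\end{theorem}

No exponent depends on the number of experts or on the condition number. No initialization is needed, and the noise may be as large as the signal. The second part keeps the two main hypotheses of~\cite{SJA}, full column rank and known score functions, and answers the question posed there for weights of bounded norm. The first part also learns oblique decision trees with linear models at the leaves, under the same rank condition. The formal statements are Theorems~\ref{thm:gauss} and~\ref{thm:general}.

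\subsection{Overview of Techniques}

\paragraph{Isolating an expert: }Let $V$ be the subspace on which the gate depends. Take $\xi_i\perp V$ with $\inner{\xi_i,u_j}=\delta_{ij}$. Differentiating $\E[y|x]$ along $\xi_i$ removes every expert except the $i$-th. Score functions let us integrate this derivative against any smooth test function. Once the directions $\xi_i$ are known, the rest reduces to convex problems and a one-dimensional search.

\paragraph{A trace that sees only the gate: }For linear experts, every Hessian of $\E[y|x]$ vanishes on $V^\perp\times V^\perp$. The quotient of two averaged Hessians is therefore block triangular. This observation is the basis of the attack of Kipnis and Shamir~\cite{KS} on the oil and vinegar signature scheme. In our setting the diagonal blocks do not involve the experts, and they are built from graph Laplacians. The trace of the squared quotient is then a sum of squares, and it determines $V$. Log-concavity of the gate probabilities makes this stable, uniformly in the temperature.

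\paragraph{The span of the Hessians: }For nonlinear experts, only the mixed derivatives along $\xi_i$ and $\xi_j$ with $i\ne j$ vanish. We show that there are no other linear relations among the entries of the Hessian on the span of the weights, and that moments of constant order certify this. Polynomials of constant degree give only constant accuracy, while a single pair of experts contributes an inverse polynomial amount. We bridge this gap by differentiating until one pair is isolated, and approximating only after dividing by the weight of that pair.

\section{Problem Formulation}

\paragraph{Notations: }We write $[n]=\{1,\dots,n\}$ and $\tx=(x,1)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices and tensors. For a matrix $M$, $s_k(M)$ is the $k$-th largest singular value and $M^+$ is the pseudo-inverse. For a subspace $Y\subseteq\R^d$, $\Sym^2(Y)$ is the space of symmetric matrices with range in $Y$. For $V\subseteq Y$ we put $Y\ominus V=Y\cap V^\perp$. The derivative along $v$ is $\partial_v$, and $g(t)=1/(1+e^{-t})$. Running time counts real arithmetic operations, including evaluations of elementary functions and of the score functions.

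\paragraph{Score functions: }If $x$ has density $p$, its score function of order $m$ is $\Sc_m=(-1)^m\nabla^mp/p$~\cite{JSA}. Put $F_k(x)=\E[y^k|x]$. For a smooth test function $\psi$, integration by parts gives
\begin{equation}\label{eq:stein}
\E[\psi\,\nabla^mF_k]=(-1)^m\,\E\Big[y^k\,\frac{\nabla^m(\psi p)}{p}\Big].
\end{equation}
By the product rule, the right side involves only $y$, derivatives of $\psi$, and $\Sc_1,\dots,\Sc_m$. It can therefore be estimated from samples. The case $\psi=1$ is the identity $\E[\nabla^mF_k]=\E[y^k\Sc_m]$ used in~\cite{SJA}.

\subsection{Learning Problem}

We observe independent pairs $(x,y)$. The selected expert $h\in[r]$ is hidden, and $r\ge2$.

\paragraph{The gate: }The gate is a rooted tree with leaves $1,\dots,r$. Each internal node $v$ has a set $\ch(v)$ of at least two children. Each node $j$ other than the root has a logit $z_j=\inner{a_j,x}+c_j$. For a temperature $\tau\in(0,1]$, put $\pi_{\rm root}=1$ and
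\[
q_j=\frac{e^{z_j/\tau}}{\sum_{k\in\ch(v)}e^{z_k/\tau}},\qquad \pi_j=\pi_vq_j\qquad(j\in\ch(v)).
\]
Then $\Pr(h=i\,|\,x)=\pi_i(x)$, and we write $\pi=(\pi_1,\dots,\pi_r)$. The case $\tau=0$ is \emph{hard routing}: each node selects its child of largest logit. The gate is \emph{flat} if all leaves are children of the root. A flat gate with $\tau=1$ is the usual softmax gate.

\paragraph{The experts: }Let $\theta_i=(u_i,b_i)$ and $t_i=\inner{\theta_i,\tx}$. For \emph{logistic experts}, $y\in\{0,1\}$ and $\Pr(y=1\,|\,x,h)=g(t_h)$. For \emph{linear experts}, $y=t_h+\text{noise}$. Given $h$, the noise is independent of $x$ and has mean zero. Its law is unknown and may depend on $h$.

Adding the same affine function to the logits of a group of siblings does not change the gate. So let $\Zc$ be the space of vectors $(\alpha_j)$, indexed by the non-root nodes, that sum to zero over each group of siblings. Its dimension is $r-1$ for every tree.

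\begin{assumption}\label{as:main}
The learner knows $r$ and numbers $B\ge1$ and $s,w\in(0,1]$ with the following properties. The quantities $\|a_j\|$, $\|u_i\|$, $|b_i|$ and the $L^6$ norm of the noise of each linear expert are at most $B$. Each $w_i:=\E[\pi_i]$ is at least $w$. Finally,
\begin{equation}\label{eq:rank}
\Big\|\sum_j\alpha_ja_j+\sum_i\beta_iu_i\Big\|\ge s\,(\|\alpha\|^2+\|\beta\|^2)^{1/2}\qquad(\alpha\in\Zc,\ \beta\in\R^r).
\end{equation}
\end{assumption}

Condition~\eqref{eq:rank} says that a $d\times(2r-1)$ matrix has full column rank. When $d\ge2r-1$, it holds with some $s>0$ for almost all weights.

\paragraph{Isolating directions: }Let $V=\{\sum_j\alpha_ja_j:\alpha\in\Zc\}$ and $Y=V+\Span(u_1,\dots,u_r)$. The gate depends on $x$ only through its projection on $V$. Let $\bar u_i$ be the projection of $u_i$ on $V^\perp$. By~\eqref{eq:rank}, the matrix $[\bar u_1|\dots|\bar u_r]$ has least singular value at least $s$. Let $\xi_1,\dots,\xi_r$ be the basis of $S:=Y\ominus V$ dual to $\bar u_1,\dots,\bar u_r$. Then $1/B\le\|\xi_i\|\le1/s$, and for any differentiable functions $\chi_j$,
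\begin{equation}\label{eq:isolate}
\partial_{\xi_i}\sum_{j\in[r]}\pi_j\,\chi_j(t_j)=\pi_i\,\chi_i'(t_i).
\end{equation}

\section{Learning under Gaussian Input}\label{sec:gauss}

In this section $x\sim\mathcal N(0,I_d)$ and the experts are linear. Here and in the corresponding proofs, $\poly$ denotes a quantity bounded by $(dB/(sw))^{O(1)}$. Write $M_m=\E[y\,\Sc_m(x)]=\E[\nabla^mF_1]$.

\subsection{Toy Example: two experts}

Take $r=2$ and $\tau=1$. Put $a=a_1-a_2$, $u=u_1-u_2$ and $z=z_1-z_2$. Then $F_1=t_2+g(z)(t_1-t_2)$, and
\[
\nabla^2F_1=[\,a\,|\,u\,]\begin{pmatrix}g''(z)(t_1-t_2)&g'(z)\\ g'(z)&0\end{pmatrix}[\,a\,|\,u\,]^\top .
\]
Because of the zero in the corner, for every test function $\psi$ we have
\[
\tr\big(M_2^+\,\E[\psi\nabla^2F_1]\big)=2\,\E[\psi\,g'(z)]/\E[g'(z)].
\]
The experts have disappeared from the right side. Letting $\psi$ range over the entries of $x$ and of $xx^\top-I$ gives multiples of $a$ and of $aa^\top$. These cannot both vanish, because reweighting a Gaussian by the strictly log-concave function $g'$ reduces its variance. So the moments determine the direction of the gate.

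\subsection{Learning Mixtures of Linear Experts}

For general $r$, define a symmetric $d\times d$ matrix $\Gamma$ by
\begin{equation}\label{eq:gamma}
\zeta^\top\Gamma\zeta=\tr\big[(M_2^+M_3(\zeta,\cdot,\cdot))^2\big]+\sum_{l\in[d]}\tr\big[(M_2^+M_4(\zeta,e_l,\cdot,\cdot))^2\big],
\end{equation}
where $e_l$ are the coordinate vectors. For $\tau>0$ and distinct $j,k\in\ch(v)$, put $\rho_{jk}=\pi_vq_jq_k/\tau$. Let $J_v(x)$ be the Laplacian of the complete graph on $\ch(v)$ with edge weights $\rho_{jk}(x)$, acting on vectors with sum zero. Let $L_v=\E[J_v]$.

\begin{lemma}[Moment form]\label{lem:form}
For $\tau>0$, the matrix $M_2$ has rank $2r-2$, and
\[
\zeta^\top\Gamma\zeta=2\sum_v\Big(\big\|L_v^{-1/2}\E[\partial_\zeta J_v]L_v^{-1/2}\big\|^2+\sum_{l\in[d]}\big\|L_v^{-1/2}\E[\partial_\zeta\partial_{e_l}J_v]L_v^{-1/2}\big\|^2\Big).
\]
\end{lemma}

\begin{lemma}[Recovery of the gate subspace]\label{lem:gap}
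For every $\tau\in[0,1]$, the matrix $M_2$ has rank $2r-2$ and the range of $\Gamma$ is $V$. Moreover, $s_{2r-2}(M_2)\ge1/\poly$ and $s_{r-1}(\Gamma)\ge1/\poly$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:gauss}. Let $\Pi$ be the projection on $V^\perp$. The gate is constant along $V^\perp$, and $\E[y^3|x,h=i]$ is a monic cubic polynomial in $t_i$. Hence
\begin{equation}\label{eq:cp}
\E[y^3\Sc_3(x)](\Pi,\Pi,\Pi)=6\sum_{i\in[r]}w_i\,\bar u_i^{\otimes3}.
\end{equation}
This is the tensor form that~\cite{SJA} obtain without a gate. The resulting method is Algorithm~\ref{alg:gauss}.

\begin{algorithm}[t]
\caption{Linear experts under Gaussian input}\label{alg:gauss}
\begin{algorithmic}[1]
\STATE Estimate $M_2,M_3,M_4$, truncate $M_2$ to rank $2r-2$, and form $\Gamma$ by~\eqref{eq:gamma}.
\STATE Let $V$ be the span of the top $r-1$ eigenvectors of $\Gamma$.
\STATE Decompose the tensor~\eqref{eq:cp}. Normalize the dual basis of its components to get unit vectors $n_i$.
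\STATE Find $\theta_i$ from the linear system $2\,\E[\tx\tx^\top\partial_{n_i}F_1]\,\theta_i=\E[\tx\,\partial_{n_i}F_2]$, using~\eqref{eq:stein}.
\STATE If the gate is flat or hard, fit it by convex minimization (Appendix~\ref{app:gate}).
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Recovery under Gaussian input]\label{thm:gauss}
Let $x\sim\mathcal N(0,I_d)$, let the experts be linear, and suppose Assumption~\ref{as:main} holds. The tree and the temperature $\tau\in[0,1]$ are arbitrary and unknown. For $\epsilon\in(0,1)$, Algorithm~\ref{alg:gauss} uses $(dB/(sw\epsilon))^{O(1)}$ samples and operations. With probability at least $0.9$, after relabeling, it returns estimates with $\|\hat\theta_i-\theta_i\|\le\epsilon$ for all $i$, together with the following.
\begin{enumerate}
\item[(a)] If the gate is flat, a softmax gate $\hat\pi$ with $\E\|\hat\pi(x)-\pi(x)\|_1\le\epsilon$. If also $\tau=1$, its parameters give all differences $(a_i-a_j,c_i-c_j)$ to error $\epsilon$.
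\item[(b)] If $\tau=0$, a rule $\hat h$, computable in polynomial time, with $\Pr(\hat h(x)\ne h)\le\epsilon$.
\end{enumerate}
\end{theorem}

\paragraph{Proof outline: }Lemma~\ref{lem:gap} and~\eqref{eq:cp} show that the first three steps stably recover the directions $\xi_i$. By~\eqref{eq:isolate}, $\partial_{\xi_i}F_1=\pi_i$ and $\partial_{\xi_i}F_2=2\pi_it_i$. The fourth step is thus least squares on the samples routed to expert $i$, although these samples are never identified. The same identities supply the gradient of the log-likelihood of the gate. See Appendix~\ref{app:theorems}.

\paragraph{Remark: }For a soft gate of depth greater than one, the theorem recovers the experts but makes no claim about the gate.

\section{Learning GLM Experts under General Input Distribution}\label{sec:general}

With binary responses, powers of $y$ carry no further information. Also, the Hessian of $F_1$ no longer vanishes on $V^\perp\times V^\perp$. We now give a second method, which handles this case and does not need Gaussian input. Throughout this section the gate is flat and $\tau=1$.

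\begin{assumption}\label{as:input}
The input has a positive $C^6$ density, and $\E e^{\inner{v,x}}\le2e^{B^2\|v\|^2}$ for all $v$. For $m\le6$ the learner can evaluate $\Sc_m$, and $\E\|\Sc_m(x)\|^4\le\Lambda^4$ for a known $\Lambda\ge1$.
\end{assumption}

We assume no symmetry, independence or log-concavity. Here and in the corresponding proofs, $C$ denotes constants depending only on $B$, and $\poly$ denotes a quantity bounded by $d^C(\Lambda/(sw))^{O(1)}$.

\subsection{Moment forms}

Let $f=F_1$ for logistic experts, and $f=F_3$ for linear experts. For a symmetric matrix $Q$, put $R_Q=\inner{Q,\nabla^2f}$. For an integer $D$, define the linear map
\[
\Mc(Q)=\big(\E[x^{\otimes m}\otimes\nabla^kR_Q]\big)_{0\le m\le D,\ 0\le k\le4}.
\]
Its matrix can be estimated by~\eqref{eq:stein}.

\begin{lemma}[Span of the Hessians]\label{lem:span}
There is an integer $D$, depending only on $B$, such that under Assumptions~\ref{as:main} and~\ref{as:input} the orthogonal complement of $\ker\Mc$ is
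\[
\Wc=\{Q\in\Sym^2(Y):\ \xi_i^\top Q\xi_j=0\text{ for all }i\ne j\}.
\]
This space has dimension $r(3r-1)/2$, and $\|\Mc(Q)\|\ge\|Q\|/\poly$ for all $Q\in\Wc$.
\end{lemma}

The proof is in Appendix~\ref{app:span}.

\subsection{Recovering the Experts and the Gate}

For a space $\Kc$ of symmetric matrices, let $\supp(\Kc)\subseteq\R^d$ be the sum of the ranges of its members. Algorithm~\ref{alg:general} extracts the isolating directions from $\Wc$ by taking two orthogonal complements.

\begin{algorithm}[t]
\caption{Logistic or linear experts under general input}\label{alg:general}
\begin{algorithmic}[1]
\STATE Estimate $\Mc$, and let $\Wc$ be the span of its top $r(3r-1)/2$ right singular vectors.
\STATE Compute $\Kc=\Sym^2(\supp\Wc)\ominus\Wc$ and $\Dc=\Sym^2(\supp\Kc)\ominus\Kc$.
\STATE Decompose the orthogonal projector on $\Dc$ as a tensor in $\R^d\otimes\R^d\otimes\R^{d^2}$. Normalize the dual basis of its first factors to get unit vectors $n_i$.
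\STATE Fit expert $i$ from derivatives along $n_i$ (Appendix~\ref{app:experts}).
\STATE Fit the gate by convex minimization (Appendix~\ref{app:gate}).
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Recovery under general input]\label{thm:general}
Let the gate be flat with $\tau=1$, let the experts be logistic or linear, and suppose Assumptions~\ref{as:main} and~\ref{as:input} hold. For $\epsilon\in(0,1)$, Algorithm~\ref{alg:general} uses $d^{C(B)}(\Lambda/(sw\epsilon))^{O(1)}$ samples and operations. With probability at least $0.9$, after relabeling, it recovers every $(u_i,b_i)$ and every difference $(a_i-a_j,c_i-c_j)$ to error $\epsilon$.
\end{theorem}

\paragraph{Proof outline: }The space $\Kc$ is spanned by the matrices $\xi_i\xi_j^\top+\xi_j\xi_i^\top$ with $i\ne j$, and $\Dc$ is spanned by the matrices $\bar u_i\bar u_i^\top$. So the third step finds the isolating directions. For a logistic expert, the ratio $\partial_{\xi_i}^2F_1/\partial_{\xi_i}F_1=1-2g(t_i)$ does not involve the gate, and fitting it is a weighted logistic regression. See Appendix~\ref{app:theorems}.

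\paragraph{Remark: }The theorem recovers the scales and biases as well as the directions, and it uses no EM step. It also needs no assumption that an expected third derivative of the link is nonzero, as is made in~\cite{SJA}.

\paragraph{Remark: }The degree $D$ comes from a qualitative approximation theorem, and we do not estimate $C(B)$. The gate biases $c_i$ are not required to be bounded by $B$. They are restricted only through $w$.

\section{Related Works}

\textbf{Mixtures of experts: }The closest work is~\cite{MOKV}, continued in~\cite{MOKV2}. It treats Gaussian input and real responses with Gaussian noise, for a class of expert nonlinearities. It assumes unit-norm expert vectors and gate vectors orthogonal to their span. Under these conditions a transformed response yields a low rank tensor, and the gate is fitted afterwards. We follow the same order, experts first and gate second. We remove the orthogonality assumption, but we need the gate differences to be linearly independent. Convergence rates for maximum likelihood with a softmax gate are given in~\cite{NNH}, without an efficient way to compute the estimator. The convergence rates for EM in~\cite{JX} are local. We know of no earlier polynomial-time recovery guarantee for softmax-gated experts with gate and expert vectors in general position.

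\textbf{Mixtures without a gate: }Spectral methods for mixed regression and mixed classification include~\cite{CL,SIM,SJA}. For mixed linear regression under Gaussian input, polynomial-time density estimation is now possible without any rank condition~\cite{DK,CQW}. These results use the independence of the component and the input. For mixtures of linear classifiers without a rank condition, there are super-polynomial statistical query lower bounds~\cite{DKS}. In regression with self-selection~\cite{CDIZ,Zhou}, the choice of component does depend on the input, but through the outputs of the experts themselves. Condition~\eqref{eq:rank} excludes both that case and constant gates, so these works are complementary to ours.

\textbf{Derivative and moment methods: }The use of higher order score functions to obtain expected derivatives is due to~\cite{JSA}. Averaged Hessians were used for dimension reduction by Li~\cite{Li}. Spans of Hessians were used to identify shallow networks by Fornasier, Vyb\'iral and Daubechies~\cite{FVD}. There the span has one rank-one generator per unit, whereas here it has dimension of order $r^2$ and we use its complement. The block triangular quotient comes from~\cite{KS}, where the data are exact and lie in a finite field. The selection rule in Appendix~\ref{app:experts} is a weighted form of score matching~\cite{Hyv}.

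\section{Conclusion}

Mixtures of experts with linearly independent weights can be learned in polynomial time from score function tensors. The gate destroys the low rank of these tensors, but it preserves a pattern of zeros, and this pattern suffices to separate the experts.

Several questions remain. We do not know whether the exponent for logistic experts can be made independent of the norms of the weights. Gates that lie in the span of the experts are not covered, and neither are mixtures with $2r-1>d$. Recovering the tree of a soft hierarchical gate, and handling top-$k$ routing with $k>1$, are also left open.

\appendix

\section{Proofs}

\subsection{Proof of Lemmas~\ref{lem:form} and~\ref{lem:gap}}\label{app:gauss}

We use two known inequalities. If a probability density $e^{-W}$ satisfies $\nabla^2W\succeq I$, then for smooth $F$,
\begin{align}
\E|F-\E F|&\le\sqrt{\pi/2}\;\E\|\nabla F\|,\label{eq:cheeger}\\
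\Var F&\le\E\big[\nabla F^\top(\nabla^2W)^{-1}\nabla F\big].\label{eq:bl}
\end{align}
The first is the Gaussian inequality of~\cite{Pisier}, transferred by the contraction theorem of~\cite{Caf}. The second is the Brascamp--Lieb inequality~\cite{BL}.

Assume $\tau>0$ until the last step. For $j\in\ch(v)$,
\begin{equation}\label{eq:logconcave}
-\nabla^2\log q_j=\tau^{-2}\sum_{\{k,l\}\subseteq\ch(v)}q_kq_l\,(a_k-a_l)(a_k-a_l)^\top\succeq0 .
\end{equation}
So every $q_j$ and every $\pi_v$ is log-concave.

\paragraph{Step 1: the local Laplacians.}
Put $\omega_{jk}=\E[\rho_{jk}]$ and $\omega_0=w^2/(2Br^2)$. Call a pair of siblings \emph{heavy} if $\omega_{jk}\ge\omega_0$. We claim that the heavy pairs connect $\ch(v)$.

Let $I$ be a nonempty proper subset of $\ch(v)$, and put $F=\sum_{j\in I}q_j$. Let $\E_v$ denote expectation under the Gaussian measure reweighted by $\pi_v$. Both $\E_vF$ and $1-\E_vF$ are at least $w$. Also
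\[
\nabla F=\tau^{-1}\sum_{j\in I,\,k\in\ch(v)\setminus I}q_jq_k(a_j-a_k),\qquad\text{so}\qquad\|\nabla F\|\le2BF(1-F)/\tau .
\]
Since $0\le F\le1$, its variance is at most $\E_v|F-\E_vF|$. By~\eqref{eq:cheeger},
\[
w/2\le\E_vF\,(1-\E_vF)=\E_v[F(1-F)]+\Var_vF\le4B\,\E_v[F(1-F)]/\tau .
\]
Multiplying by $\E\pi_v\ge w$ shows that the weights $\omega_{jk}$ across the cut sum to at least $w^2/(8B)$. There are at most $r^2/4$ such pairs, so one of them is heavy. This proves the claim.

A unit vector on $\ch(v)$ with sum zero has two entries differing by at least $r^{-1/2}$. Applying Cauchy--Schwarz along a heavy path between them gives $L_v\succeq(\omega_0/r^2)I$. In the other direction, $q_jq_k\le g'((z_j-z_k)/\tau)$, and by~\eqref{eq:rank} the density of $z_j-z_k$ is at most $1/(2s)$. Thus $\omega_{jk}\le1/(2s)$, and
\begin{equation}\label{eq:Lv}
(\omega_0/r^2)I\preceq L_v\preceq(r/s)I .
\end{equation}

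\paragraph{Step 2: the mean Jacobian of the gate.}
Let $\R^r_0$ be the space of vectors in $\R^r$ with sum zero. Let $J(x):\Zc\to\R^r_0$ be the Jacobian of $\pi$ with respect to the logits, and let $L=\E[J]$. We show that $L$ is invertible with $\|L^{-1}\|\le\poly$, whatever the depth of the tree.

Take $\alpha\in\Zc$ with $\|L\alpha\|_1\le1$. For each node $j$, let $D_j(x)$ be the derivative of $\pi_j$ in the logit direction $\alpha$. Then $\E D_j$ is the sum of the entries of $L\alpha$ over the leaves below $j$. We have $D_{\rm root}=0$ and
\begin{equation}\label{eq:recursion}
D_j=q_jD_v+\sum_{k\in\ch(v)\setminus\{j\}}\rho_{jk}(\alpha_j-\alpha_k)\qquad(j\in\ch(v)).
\end{equation}
Fix $j$ and let $I=\{k\in\ch(v):\alpha_k<\alpha_j\}$. Write $(\cdot)_+$ for the positive part. Summing~\eqref{eq:recursion} over $I$ and taking expectations gives
\[
\sum_{k\in I,\ l\in\ch(v)\setminus I}\omega_{kl}(\alpha_l-\alpha_k)=\E\Big[D_v\sum_{k\in I}q_k\Big]-\sum_{k\in I}\E D_k\le\E[(1-q_j)(D_v)_+]+1 .
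\]
All terms on the left are nonnegative. Keeping those with $l=j$ and using~\eqref{eq:recursion} again,
\[
\E(D_j)_+\le\E[q_j(D_v)_+]+\sum_{k\in I}\omega_{jk}(\alpha_j-\alpha_k)\le\E(D_v)_++1 .
\]
The depth is less than $r$, so $\E(D_v)_+\le r$ for all $v$. The same holds for $-\alpha$, so $\E|D_v|\le2r$. Let $\alpha^{(v)}$ be the restriction of $\alpha$ to $\ch(v)$. By~\eqref{eq:recursion}, $\|L_v\alpha^{(v)}\|_1\le2r+1$. Now~\eqref{eq:Lv} gives $\|\alpha\|\le\poly$. Since $\Zc$ and $\R^r_0$ have equal dimension, this proves the bound on $L^{-1}$.

\paragraph{Step 3: the block form.}
Let $\Omega:\Zc\oplus\R^r_0\to\R^d$ be the map in~\eqref{eq:rank}, written in orthonormal bases. Since
\[
\nabla^2F_1=\sum_i\big(t_i\nabla^2\pi_i+u_i\nabla\pi_i^\top+\nabla\pi_iu_i^\top\big),
\]
there is a symmetric matrix $A(x)$ such that
\[
\nabla^2F_1=\Omega\begin{pmatrix}A(x)&J(x)^\top\\J(x)&0\end{pmatrix}\Omega^\top .
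\]
Thus $M_2=\Omega H\Omega^\top$, where, with $\bar A=\E A$,
\[
H=\begin{pmatrix}\bar A&L^\top\\L&0\end{pmatrix},\qquad
H^{-1}=\begin{pmatrix}0&L^{-1}\\L^{-\top}&-L^{-\top}\bar AL^{-1}\end{pmatrix}.
\]
We have $\|\bar A\|\le\|M_2\|/s^2\le\poly$, because $M_2=\E[y(xx^\top-I)]$. Hence $M_2$ has rank $2r-2$, and $s_{2r-2}(M_2)\ge s^2/\|H^{-1}\|\ge1/\poly$.

Let $M'$ be one of the slices $M_3(\zeta,\cdot,\cdot)$ or $M_4(\zeta,e_l,\cdot,\cdot)$. Then $M'=\Omega H'\Omega^\top$, where $H'$ has the same block form. Its lower left block $J'$ is $\E[\partial_\zeta J]$ or $\E[\partial_\zeta\partial_{e_l}J]$, respectively. Therefore
\[
H^{-1}H'=\begin{pmatrix}L^{-1}J'&0\\ \ast&L^{-\top}J'^\top\end{pmatrix},\qquad
\tr[(M_2^+M')^2]=\tr[(H^{-1}H')^2]=2\tr[(L^{-1}J')^2].
\]

For $\beta\in\R^r_0$, let $\beta(j)$ be the sum of $\beta$ over the leaves below $j$. Define $T:\R^r_0\to\Zc$ by $(T\beta)_j=\beta(j)-\beta(v)/|\ch(v)|$ for $j\in\ch(v)$. Induction from the root shows that $T$ is injective, hence invertible. By~\eqref{eq:recursion}, $TJ(x)$ is block triangular when ancestors are listed before descendants, and its diagonal blocks are the $J_v(x)$. So $L^{-1}J'=(TL)^{-1}(TJ')$ is block triangular. Its diagonal blocks are $L_v^{-1}J_v'$, where $J'_v$ is the corresponding expected derivative of $J_v$. Since $J'_v$ is symmetric,
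\[
\tr[(L^{-1}J')^2]=\sum_v\big\|L_v^{-1/2}J_v'L_v^{-1/2}\big\|^2 .
\]
This proves Lemma~\ref{lem:form}. It also shows that $\Gamma$ is positive semidefinite and vanishes on $V^\perp$.

\paragraph{Step 4: the lower bound on $V$.}
Let $\zeta\in V$ be a unit vector. By~\eqref{eq:rank}, the projection of the vector $(\inner{a_j,\zeta})_j$ on $\Zc$ has norm at least $s$. There are fewer than $2r$ nodes, so two siblings have values of $\inner{a_j,\zeta}$ differing by at least $s/\sqrt{2r}$. On a heavy path between them we find a heavy pair $j,k$ such that $\Delta=a_j-a_k$ satisfies $|\inner{\Delta,\zeta}|\ge s/(2r^2)$.

Let $\nu$ be the Gaussian measure reweighted by $\rho_{jk}/\omega_{jk}$, with density $e^{-W}$. By~\eqref{eq:logconcave} and $\tau\le1$, we have $\nabla^2W\succeq I+\rho_{jk}\Delta\Delta^\top$. Also $\nu(\rho_{jk}<\omega_{jk}/2)\le1/2$, by the definition of $\nu$. So~\eqref{eq:bl} gives
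\[
1-\Var_\nu\inner{\zeta,x}\ge\inner{\Delta,\zeta}^2\,\E_\nu\frac{\rho_{jk}}{1+\rho_{jk}\|\Delta\|^2}\ge\frac{\inner{\Delta,\zeta}^2\,\omega_0}{4(1+2B^2\omega_0)}\ge\frac1\poly .
\]
Put $\bar x=\E_\nu x$ and $N=\E_\nu[xx^\top]-I$. The left side equals $\inner{\bar x,\zeta}^2-\zeta^\top N\zeta$. Hence $\inner{\bar x,\zeta}^2+\|N\zeta\|^2\ge1/\poly$.

By Gaussian integration by parts, the $(j,k)$ entries of the Laplacians $\E[\partial_\zeta J_v]$ and $\E[\partial_\zeta\partial_{e_l}J_v]$ are $-\omega_{jk}\inner{\bar x,\zeta}$ and $-\omega_{jk}(N\zeta)_l$. Lemma~\ref{lem:form} and~\eqref{eq:Lv} now give
\[
\zeta^\top\Gamma\zeta\ge(\omega_0s/r)^2\big(\inner{\bar x,\zeta}^2+\|N\zeta\|^2\big)\ge1/\poly .
\]

\paragraph{Step 5: hard routing.}
Ties between siblings have probability zero. So, as $\tau\to0$, the gate converges almost everywhere to the hard gate, and all the moments converge. For small $\tau$, Assumption~\ref{as:main} holds with $w/2$ in place of $w$. The bounds above do not depend on $\tau$. Hence the rank of $M_2$ is preserved in the limit, $M_2^+$ and $\Gamma$ converge, and the conclusions of Lemma~\ref{lem:gap} hold at $\tau=0$. \hfill$\Box$

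\medskip
At $\tau=0$ we define the left side of~\eqref{eq:stein} by its right side. The same limit preserves~\eqref{eq:cp}, and it preserves~\eqref{eq:isolate} after integration against a test function.

\subsection{Proof of Lemma~\ref{lem:span}}\label{app:span}

\paragraph{Step 1: the kernel.}
Write $f=\sum_i\pi_ig_i(t_i)$. For logistic experts $g_i=g$. For linear experts $g_i$ is a monic cubic with coefficients bounded by $C$. For symmetric $Q$, put
\[
\alpha_i=u_i^\top Qu_i,\qquad\beta_{ij}=u_i^\top Q(a_i-a_j),\qquad\gamma_{ij}=(a_i-a_j)^\top Q(a_i-a_j),
\]
and let $|Q|_*$ be the largest absolute value of these numbers. Define the functions
\[
P_i=\sum_j\beta_{ij}\pi_j,\qquad G=\sum_{j,l}\gamma_{jl}\pi_j\pi_l,\qquad N_i=\sum_j\gamma_{ij}\pi_j-G .
\]
With $\bar a=\sum_j\pi_ja_j$, we have
\[
\nabla\pi_i=\pi_i(a_i-\bar a),\qquad\nabla^2\pi_i=\pi_i\Big[(a_i-\bar a)^{\otimes2}-\sum_j\pi_j(a_j-\bar a)^{\otimes2}\Big].
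\]
Thus $u_i^\top Q\nabla\pi_i=\pi_iP_i$ and $\inner{Q,\nabla^2\pi_i}=\pi_iN_i$, and
\begin{equation}\label{eq:RQ}
R_Q=\sum_i\pi_i\big[N_i\,g_i(t_i)+2P_i\,g_i'(t_i)+\alpha_i\,g_i''(t_i)\big].
\end{equation}

Use the coordinates on $Y$ given by the map in~\eqref{eq:rank}. A matrix $Q\in\Sym^2(Y)$ lies in $\Wc$ exactly when its expert--expert block is diagonal. Hence $\Wc$ has the basis
\[
u_iu_i^\top,\qquad u_i(a_i-a_j)^\top+(a_i-a_j)u_i^\top\ \ (i\ne j),\qquad(a_i-a_j)(a_i-a_j)^\top\ \ (i<j),
\]
which has $r(3r-1)/2$ elements. If $Q\perp\Wc$, then $|Q|_*=0$, and so $\Mc(Q)=0$. If $Q\in\Wc$, its coefficients in this basis are, up to sign, entries of its coordinate matrix. They are therefore at most $\|Q\|/s^2$ in absolute value. Expanding $\inner{Q,Q}$ gives $\|Q\|\le\poly\cdot|Q|_*$. It remains to prove that
\begin{equation}\label{eq:goal}
|Q|_*=1\quad\Longrightarrow\quad\|\Mc(Q)\|\ge s^4w^2/C .
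\end{equation}

\paragraph{Step 2: reading off one coefficient.}
By~\eqref{eq:rank}, for each $j$ there is a vector $\zeta_j$ with $\|\zeta_j\|\le1/s$, orthogonal to all the $u_i$, such that $\inner{\zeta_j,a_k-a_l}=\delta_{jk}-\delta_{jl}$. Then $\partial_{\zeta_j}\pi_l=\pi_l(\delta_{jl}-\pi_j)$, and so
\[
\partial_{\zeta_j}P_i=\pi_j(\beta_{ij}-P_i),\qquad\partial_{\zeta_j}N_i=\pi_j(\gamma_{ij}-G-N_i-2N_j).
\]
Let $\Hc_i$ be the $3\times3$ matrix with entries $g_i^{(k+l)}(t_i)$, for $k=1,2,3$ and $l=0,1,2$. Differentiating~\eqref{eq:RQ} gives, for all $i$ and $j$, including $i=j$,
\begin{align*}
R_i&:=\big(\partial_{\xi_i}^kR_Q\big)_{k=1,2,3}=\pi_i\Hc_iX_i,&X_i&=(N_i,\ 2P_i,\ \alpha_i)^\top,\\
R_{ij}&:=(\partial_{\zeta_j}-\delta_{ij})R_i=\pi_i\pi_j\Hc_iX_{ij},&X_{ij}&=(\gamma_{ij}-G-2N_i-2N_j,\ 2\beta_{ij}-4P_i,\ -\alpha_i)^\top .
\end{align*}
Writing $X[k]$ for the $k$-th entry, we have at every $x$
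\begin{equation}\label{eq:invert}
\alpha_i=X_i[3],\qquad\beta_{ij}=\tfrac12X_{ij}[2]+X_i[2],\qquad\gamma_{ij}=X_{ij}[1]-X_{ii}[1]-2X_i[1]+2X_j[1].
\end{equation}

The matrix $\Hc_i$ is invertible everywhere. For a monic cubic its determinant is $-216$. For the logistic link, $(\log g')''=-2g'$, so $\Delta:=g'g'''-(g'')^2=-2(g')^3$. The Desnanot--Jacobi identity gives $g'\det\Hc_i=\Delta\Delta''-(\Delta')^2=-24(g')^7$. In both cases $\|\Hc_i^{-1}\|$ is bounded when $t_i$ is bounded.

Put $\bar\pi_i=\pi_i(0)$ and $Z=\sum_l\bar\pi_le^{\inner{a_l,x}}$, and let
\[
\varrho_i=\pi_i/\bar\pi_i=e^{\inner{a_i,x}}/Z .
\]
By convexity, $1/Z\le\sum_l\bar\pi_le^{-\inner{a_l,x}}$. Assumption~\ref{as:input} therefore gives $\E\varrho_i\le C$, and it also gives $\E[1/\varrho_i]\le C$. Consequently, for each $i$,
\begin{equation}\label{eq:typical}
\bar\pi_i\ge w/C,\qquad\Pr\big(\varrho_i\ge1/C\ \text{and}\ |t_i|\le C\big)\ge0.99 .
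\end{equation}

Suppose $|Q|_*=1$, and choose $i,j$ for which one of $|\alpha_i|,|\beta_{ij}|,|\gamma_{ij}|$ equals $1$. Consider the twelve entries of
\begin{equation}\label{eq:twelve}
R_i/\bar\pi_i,\qquad R_j/\bar\pi_j,\qquad R_{ii}/\bar\pi_i^2,\qquad R_{ij}/(\bar\pi_i\bar\pi_j).
\end{equation}
By~\eqref{eq:invert} and~\eqref{eq:typical}, with probability at least $0.98$ one of them has absolute value at least $1/C$. So one entry $\Phi$ satisfies $\|\Phi\|_{L^2}\ge\delta_0$, where $\delta_0>0$ depends only on $B$.

\paragraph{Step 3: approximation in constant degree.}
Consider products of at most $D$ linear forms $\inner{v,x}$ with $\|v\|\le1$, including the empty product. Let $\Pc_D$ be $D$ times their absolutely convex hull. Members of $\Pc_D$ have $L^q$ norm bounded in terms of $B,D,q$. Each can be written as $\sum_{m\le D}\inner{\psi_m,x^{\otimes m}}$ with $\sum_m\|\psi_m\|\le D$.

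Consider families of functions that range over all dimensions, input laws and mixtures with the given $B$. Call such a family \emph{tame} if for all $q<\infty$ and $\delta>0$ there is $D$ such that every member is within $\delta$ of $\Pc_D$ in $L^q$. A tame family is bounded in every $L^q$. Tameness is preserved by the following operations:
\begin{itemize}
\item sums and products of two functions, by H\"older's inequality;
\item absolutely convex combinations of any length, since $\Pc_D$ is absolutely convex;
\item passing to a family that, for each $q$, is a uniform $L^q$ limit of tame families.
\end{itemize}

We use Bernstein's weighted approximation theorem (see~\cite{Lub}): if $K>0$, $\chi$ is continuous, and $\chi(t)e^{-K|t|}\to0$ as $|t|\to\infty$, then there are polynomials $P$ for which $\sup_t|\chi(t)-P(t)|e^{-K|t|}$ is arbitrarily small. With Assumption~\ref{as:input}, it follows that for each fixed continuous $\chi$ of at most exponential growth, the family
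\[
\{\chi(\inner{v,x}+b):\ \|v\|\le B,\ |b|\le B\}
\]
is tame. In particular, the functions $e^{\inner{a_i,x}}$ and the entries of $\Hc_i$ are tame.

Next we show that $1/Z$ is tame. Define $Z_K$ like $Z$, with each exponential clipped to $[1/K,K]$. For fixed $K$, it is a convex combination of tame functions and takes values in $[1/K,K]$. Approximating $1/t$ uniformly by polynomials on this interval shows that $1/Z_K$ is tame. By convexity, both $1/Z$ and $1/Z_K$ are at most $1+\sum_l\bar\pi_le^{-\inner{a_l,x}}$, which is bounded in every $L^q$. Also $Z_K\to Z$ in every $L^q$, uniformly over the family, by the triangle inequality. Since $1/Z-1/Z_K=(Z_K-Z)/(ZZ_K)$, H\"older's inequality shows that $1/Z$ is tame.

Hence the $\varrho_i$ are tame. When $|Q|_*=1$, the functions
\[
P_i=\sum_j\bar\pi_j\beta_{ij}\varrho_j,\qquad G=\sum_{j,l}\bar\pi_j\bar\pi_l\gamma_{jl}\varrho_j\varrho_l,\qquad N_i+G=\sum_j\bar\pi_j\gamma_{ij}\varrho_j
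\]
are absolutely convex combinations of tame functions. So all the entries in~\eqref{eq:twelve} are tame.

\paragraph{Step 4: conclusion.}
Choose $D=D(B)$ so that each entry in~\eqref{eq:twelve} is within $\delta_0/2$ of $\Pc_D$ in $L^2$. Let $\psi\in\Pc_D$ be such an approximation of $\Phi$. Then
\[
\E[\psi\Phi]\ge\|\Phi\|_{L^2}^2-(\delta_0/2)\|\Phi\|_{L^2}\ge\delta_0^2/2 .
\]
On the other hand, $\Phi$ is a signed sum of at most two derivatives of $R_Q$, multiplied by a number at most $C/w^2$. These derivatives have order at most four and are taken along vectors of norm at most $1/s$. Hence
\[
|\E[\psi\Phi]|\le2D\,s^{-4}(C/w^2)\,\|\Mc(Q)\| .
\]
This proves~\eqref{eq:goal}. \hfill$\Box$

\subsection{Proof of Theorems~\ref{thm:gauss} and~\ref{thm:general}}\label{app:theorems}

We use the stability facts in Appendix~\ref{app:stable}. First we show that each algorithm finds the vectors $n_i=\pm\xi_i/\|\xi_i\|$ to error $\eta$, at cost $\poly\cdot\eta^{-O(1)}$.

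For Algorithm~\ref{alg:gauss}, Lemma~\ref{lem:gap} shows that $M_2^+$, then $\Gamma$, and then $\Pi$ are computed stably. The components of~\eqref{eq:cp} have least singular value at least $s$ and weights at least $w$. So the decomposition and the passage to the dual basis are stable too.

For Algorithm~\ref{alg:general}, Lemma~\ref{lem:span} shows that the projector on $\Wc$ is computed stably. If a space of symmetric matrices has orthonormal basis $(W_k)$, its support is the range of $\sum_kW_k^2$. This matrix is a linear function of the projector on the space. For any nonzero member $Q$ of the space, Cauchy--Schwarz gives
\[
v^\top\Big(\sum_kW_k^2\Big)v\ge\|Qv\|^2/\|Q\|^2 .
\]
Apply this to
\[
Q=\sum_iu_iu_i^\top+\sum_{i<j}(a_i-a_j)(a_i-a_j)^\top\in\Wc ,
\]
whose eigenvalues on $Y$ are at least $s^2$. It shows that $\supp\Wc=Y$, and that $Y$ is obtained stably as the top eigenspace of dimension $2r-1$.

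It follows that $\Kc=\Span\{\xi_i\xi_j^\top+\xi_j\xi_i^\top:i\ne j\}$. With $\Xi=[\xi_1|\dots|\xi_r]$, this space contains $\Xi(\mathbf{1}\mathbf{1}^\top-I)\Xi^\top$, whose singular values on $S$ are at least $1/(rB^2)$. So $\supp\Kc=S$, and $S$ is obtained stably as a top eigenspace of dimension $r$.

Therefore $\Dc=\Span\{\bar u_i\bar u_i^\top\}$. The projector on $\Dc$ is $\sum_i\bar u_i\otimes\bar u_i\otimes E_i$, where $(E_i)$ is the basis of $\Dc$ dual to $(\bar u_i\bar u_i^\top)$. The Gram matrix $(\inner{\bar u_i,\bar u_j}^2)$ has eigenvalues in $[s^4,rB^4]$, by the Schur product theorem and a trace bound. So all three factor matrices are polynomially conditioned, and the decomposition and the dual basis are stable.

Given the $n_i$, Appendix~\ref{app:experts} stably recovers the $\theta_i$ and the moments $\mu_i=\E[\pi_i\tx]$. Appendix~\ref{app:gate} then gives the claims about the gate. There is a constant number of stages, so an initial accuracy of $\epsilon^{O(1)}/\poly$ suffices. The tensor decomposition fails with probability at most $0.01$. The polynomially many estimates can be made to succeed together with probability $0.99$. \hfill$\Box$

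\section{Tensor Decomposition Method and Stability}\label{app:stable}

Call a step \emph{stable} if it achieves output error $\eta$ from input error $\eta^{O(1)}/\poly$, at cost $\poly\cdot\eta^{-O(1)}$. We use the following standard facts.

\paragraph{Tensor decomposition: }Suppose a third order tensor is a sum of $r$ rank-one terms, and all $r$ singular values of each of its three factor matrices lie in $[1/\poly,\poly]$. Then simultaneous diagonalization recovers the rank-one terms stably, up to order, with probability at least $0.99$~\cite{BCMV,GVX}.

\paragraph{Linear algebra: }Suppose $M$ has known rank $k$, $\|M\|\le\poly$ and $s_k(M)\ge1/\poly$. By Wedin's perturbation bounds~\cite{SS}, a rank-$k$ truncated singular value decomposition stably computes $M^+$ and the projectors on the row and column spaces of $M$.

\paragraph{Convex minimization: }Consider a convex $K$-Lipschitz function on a ball of radius $R$, with gradients available to error $\eta\le K$. The average of $O(K^2/\eta^2)$ projected gradient iterates has excess value $O(R\eta)$.

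\paragraph{Estimating moments: }All test functions below and their derivatives grow at most exponentially. Inserting a smooth cutoff and using dominated convergence therefore justifies~\eqref{eq:stein}. Let $k\le3$ and $m\le6$, and suppose that $\psi$ and its derivatives up to order $m$ have $L^8$ norm at most $K$. Since $\E[y^{2k}|x]$ has $L^4$ norm at most $\poly$, H\"older's inequality bounds the second moment of the integrand on the right of~\eqref{eq:stein} by $K^2\cdot\poly$. By Chebyshev's inequality, $K^2\cdot\poly/(\eta^2\delta)$ fresh samples give error $\eta$ with probability $1-\delta$. The tensor~\eqref{eq:stein} has norm at most $K\cdot\poly$. So contracting it with an estimate $\hat n_i$ instead of $n_i$ adds error at most $K\cdot\poly\cdot\|\hat n_i-n_i\|$. None of these bounds depends on $\tau$.

\paragraph{Small balls: }For every $\theta\in\R^{d+1}$ and $\omega\in(0,1]$,
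\begin{equation}\label{eq:smallball}
\Pr(|\inner{\theta,\tx}|\le\eta)\ge\omega\quad\Longrightarrow\quad\|\theta\|\le\poly\cdot\eta/\omega^2 .
\end{equation}
Indeed, for a unit vector $e$ and bounded smooth $\chi$ we have $\E\chi'(\inner{e,x})=\E[\chi(\inner{e,x})\inner{e,\Sc_1}]$. So $\inner{e,x}$ has density at most $\E\|\Sc_1\|\le\poly$. Writing $\theta=(v,b)$, this gives $\|v\|\le\poly\cdot\eta/\omega$. By Markov's inequality, some point of the event has $|\inner{v,x}|\le\poly\cdot\|v\|/\omega$, and this bounds $|b|$.

\section{Fitting the Experts and the Gate}

\subsection{The experts}\label{app:experts}

Fix $i$, and write $n=n_i$ and $\lambda=\inner{u_i,n}$. Then $s\le|\lambda|\le B$.

\paragraph{Linear experts: }By~\eqref{eq:isolate}, $\partial_nF_1=\lambda\pi_i$ and $\partial_nF_2=2\lambda\pi_it_i$. So $\theta_i$ solves the system in step 4 of Algorithm~\ref{alg:gauss}, whose matrix is $2\lambda\E[\pi_i\tx\tx^\top]$. For a unit vector $\theta$, \eqref{eq:smallball} gives $|\inner{\theta,\tx}|\ge1/\poly$ outside an event of probability $w/2$. Thus $\E[\pi_i\tx\tx^\top]\succeq I/\poly$, and the system is solved stably. We then obtain $\lambda$ and $\mu_i=\E[\tx\,\partial_nF_1]/\lambda$.

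\paragraph{Logistic experts: }Put $\phi=\partial_nF_1=\lambda\pi_ig'(t_i)$. By~\eqref{eq:typical}, $|\phi|\ge sw/C$ with probability at least $0.99$. So the sign of $\lambda$ can be read from $\E\phi$, and we orient $n$ so that $\lambda>0$. For $\theta=(v,b)$, define
\[
\ell_\theta=-\inner{v,n}\tanh(\inner{\theta,\tx}/2),\qquad\ell=\ell_{\theta_i}.
\]
Direct differentiation gives
\begin{equation}\label{eq:riccati}
\partial_n\phi=\phi\,\ell,\qquad2\,\partial_n\ell_\theta=\ell_\theta^2-\inner{v,n}^2 .
\end{equation}

For each $\kappa$ in a grid of spacing $\eta$ in $[s,B]$, minimize
\[
\E\big[2\kappa\,\phi\,\log\cosh(\inner{\theta,\tx}/2)+\inner{\theta,\tx}\,\partial_n\phi\big]\qquad\text{over }\|\theta\|\le2B .
\]
The gradient can be estimated by~\eqref{eq:stein}. The Hessian is $(\kappa/2)\,\E[\phi\,\tx\tx^\top/\cosh^2(\inner{\theta,\tx}/2)]$. It is at least $I/\poly$ on the ball, by~\eqref{eq:smallball} and because $\phi/\cosh^2(\inner{\theta,\tx}/2)\ge sw/C$ with probability at least $0.9$. The gradient at $\theta_i$ is $(\kappa-\lambda)\E[\phi\,\tx\tanh(t_i/2)]$. So, when each problem is solved to distance $\eta$, one of the outputs is within $\poly\cdot\eta$ of $\theta_i$.

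Among the outputs, select the one with the least value of
\[
\E[\phi\,\ell_\theta^2-2\ell_\theta\,\partial_n\phi]=\E[\phi(\ell_\theta-\ell)^2]-\E[\phi\,\ell^2],
\]
estimating the left side to error $\eta$. For the selected $\theta=(v,b)$, the function $e=\ell_\theta-\ell$ satisfies $\E[\phi e^2]\le\poly\cdot\eta$. Since $\ell_{-\theta}=\ell_\theta$, we may choose the sign of $\theta$ so that $\lambda':=\inner{v,n}\ge0$.

By~\eqref{eq:riccati}, $\lambda^2-\lambda'^2=2\partial_ne-e(\ell+\ell_\theta)$. Multiplying by $\phi$ and integrating by parts,
\[
(\lambda^2-\lambda'^2)\,\E\phi=\E\big[\phi\,e\,(2\inner{\Sc_1,n}-3\ell-\ell_\theta)\big].
\]
Cauchy--Schwarz gives $|\lambda-\lambda'|\le\poly\cdot\sqrt\eta$. Hence
\[
\E\Big[\phi\,\big(\tanh(\inner{\theta,\tx}/2)-\tanh(t_i/2)\big)^2\Big]\le\poly\cdot\eta .
\]
With probability at least $0.9$, we have $\phi\ge sw/C$ and both arguments of $\tanh$ are bounded by $C$. By Markov's inequality, $|\inner{\theta-\theta_i,\tx}|\le\poly\cdot\sqrt\eta$ with probability at least $1/2$. Now~\eqref{eq:smallball} gives $\|\theta-\theta_i\|\le\poly\cdot\sqrt\eta$.

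Finally, $1/g'(t)=2+2\cosh t$, so
\[
\mu_i=\lambda^{-1}\E[\tx\,(2+2\cosh t_i)\,\phi].
\]
By Assumption~\ref{as:input}, this test function and its derivatives in $x$ and $\theta_i$ have $L^8$ norm at most $\poly$. So $\mu_i$ is estimated stably by~\eqref{eq:stein}.

\subsection{The gate}\label{app:gate}

First, siblings satisfy $|c_j-c_k|\le\poly$. Indeed, suppose $c_k-c_j=\Delta>0$. Then $z_j-z_k\le-\Delta/2$ except with probability $\poly/\Delta$, and so $w\le\E q_j\le\poly/\Delta+e^{-\Delta/2}$. After a common shift within each group of siblings, all $|c_j|$ are therefore at most $\poly$. Below, $\tau_0\in(0,1)$ is a small parameter of size $\epsilon^{O(1)}/\poly$.

\paragraph{Flat gates: }For $\vartheta=(\vartheta_1,\dots,\vartheta_r)$, let $\pi^\vartheta$ be the softmax of the logits $\inner{\vartheta_i,\tx}$. Minimize the convex function
\[
\E\log\sum_ie^{\inner{\vartheta_i,\tx}}-\sum_i\inner{\vartheta_i,\mu_i}
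\]
over a ball of radius $\poly/\tau_0$. Its gradient can be estimated from the $\mu_i$ and unlabeled samples. Up to an additive constant, it equals $\E\,\mathrm{KL}(\pi\,\|\,\pi^\vartheta)$. If $\tau\ge\tau_0$, this divergence vanishes at a point of the ball.

The case $\tau<\tau_0$ occurs only for Gaussian input. Let $\pi'$ be the gate with the true logits and temperature $\tau_0$. The mean logit $\sum_i\pi_iz_i$ increases as the temperature decreases. So $\mathrm{KL}(\pi\|\pi')\le-\sum_i\pi_i\log\pi_i'\le-\sum_i\pi'_i\log\pi_i'$. With $\Delta_i=(\max_jz_j-z_i)/\tau_0$, the last sum equals
\[
\log\sum_ie^{-\Delta_i}+\sum_i\pi'_i\Delta_i\le\sum_{i<j}\big(1+|z_i-z_j|/\tau_0\big)\,e^{-|z_i-z_j|/\tau_0}.
\]
Each $z_i-z_j$ has density at most $1/(2s)$, so the expectation is at most $r^2\tau_0/s$. In both cases Pinsker's inequality shows that we obtain $\hat\pi$ with $\E\|\hat\pi-\pi\|_1\le\eta$, at cost $\poly\cdot\eta^{-O(1)}$.

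Now let $\tau=1$. For some $\omega\ge1/\poly$, the pairs with $\E[\pi_i\pi_j]\ge\omega$ form a connected graph. This follows from Step 1 of Appendix~\ref{app:gauss} in the Gaussian case, and from~\eqref{eq:typical} in the general case. For such a pair, $\min(\pi_i,\pi_j)\ge\omega/2$ with probability at least $\omega/2$. Outside an event of probability $\omega/4$, we have $\|\hat\pi-\pi\|_1\le4\eta/\omega$. So, for $\eta\le\omega^2/16$, the affine functions $\log(\hat\pi_i/\hat\pi_j)$ and $z_i-z_j$ differ by $O(\eta/\omega^2)$ with probability at least $\omega/4$. By~\eqref{eq:smallball}, their coefficients differ by at most $\poly\cdot\eta$. Summing along paths gives the same for every pair.

\paragraph{Hard trees: }Let $\tau=0$. For each pair of leaves $i<j$, minimize the convex function
\[
\E\big[\pi_i\log(1+e^{-\inner{\vartheta,\tx}})+\pi_j\log(1+e^{\inner{\vartheta,\tx}})\big]
\]
over a ball of radius $\poly/\tau_0$. Its gradient can be estimated, since $\pi_i=\partial_{n_i}F_1/\inner{u_i,n_i}$. Let $k$ and $l$ be the children of the lowest common ancestor of $i$ and $j$ that lead to $i$ and $j$, respectively. The choice $\inner{\vartheta,\tx}=(z_k-z_l)/\tau_0$ has value at most $\E e^{-|z_k-z_l|/\tau_0}\le\tau_0/s$. So we find a $\vartheta$ with value at most $2\tau_0/s$.

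Declare that $i$ beats $j$ at $x$ if $\inner{\vartheta,\tx}>0$, and that $j$ beats $i$ otherwise. Let $\hat h(x)$ be the leaf that beats all others, or any leaf if there is none. The probability that $h\in\{i,j\}$ and $h$ loses this comparison is at most $2\tau_0/(s\log2)$. Summing over pairs gives $\Pr(\hat h(x)\ne h)\le2r^2\tau_0/s$, which is at most $\epsilon$ for our choice of $\tau_0$.

\end{document}
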